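# Recoverability of Group Sparse Signals from Corrupted Measurements beyond Robust Group Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a deterministic matrix $\mathbf Y=[\mathbf y_1,\dots,\mathbf y_L]$ with $k$ nonzero rows from $\mathbf M=[\mathbf A_{(1)}\mathbf y_1,\dots,\mathbf A_{(L)}\mathbf y_L]+\mathbf S$. Each $\mathbf A_{(i)}$ has $m$ random incoherent rows, and $\mathbf S$ corrupts any fixed fraction $\rho<1$ of every column. If each row of $\mathbf Y$ is spread evenly over the $L$ channels, we prove that $m=\tilde O(k+k^2/\sqrt L)$ suffices for exact recovery in polynomial time. A shared support therefore lowers the quadratic single-channel rate to a nearly linear rate once $L\ge k^2$. We prove a matching lower bound for low-degree tests, including the dependence on how evenly the rows are spread. We also prove that robust group lasso, and every variant with a symmetric convex penalty, needs order $k^2$ measurements per channel however large $L$ is.

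## I. Introduction

Suppose that $L$ channels observe sparse vectors with a common support, and that some of the readings are grossly wrong:

$$\mathbf M=[\mathbf A_{(1)}\mathbf y_1,\dots,\mathbf A_{(L)}\mathbf y_L]+\mathbf S. \tag{1}$$

Here $\mathbf Y=[\mathbf y_1,\dots,\mathbf y_L]\in\mathbb R^{n\times L}$ has at most $k$ nonzero rows, the matrices $\mathbf A_{(i)}\in\mathbb R^{m\times n}$ are known, and $\mathbf S$ is an unknown error matrix. Wei, Ling and Han [1] analyzed the robust group lasso (RGL), which is the case $\Phi=\|\cdot\|_{2,1}$ of

$$\min_{\mathbf Y,\mathbf S}\ \Phi(\mathbf Y)+\lambda\|\mathbf S\|_1\quad\text{subject to (1)}. \tag{2}$$

The purpose of decoding the channels together is to do better than decoding them one by one. This paper determines how large that gain is for low-degree methods, and gives a polynomial-time decoder that attains it.

### A. From Robust Group Lasso to Group Huber Pursuit

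In the sensing model of [1], [2], the rows are independent and have bounded entries. Random Fourier sampling is the basic example. The guarantee of [1] needs $m\gtrsim k\log^2n$ and allows $O(m)$ errors among all $mL$ measurements. For isotropic rows, the single-channel theorems of Li [3] and of Nguyen and Tran [4] already allow a constant fraction of errors at this rate. The known guarantee thus shows no benefit from the shared support.

All three results assume that the signal has independent random signs. Li [3] asked whether his theorem holds for fixed supports and signs. The difficulty is that a fixed sparse signal, such as a Dirac comb [5], can put all its energy into a fraction $1/k$ of the measurements, where it resembles the errors. For fixed Fourier-sparse signals and randomly located outliers, Chen and De [6] obtain recovery from $\tilde O(k^2)$ samples. The analysis of Huber regression in [7] assumes a well-spread design, which excludes such signals at nearly linear sample sizes.

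We show that sharing a support removes this quadratic cost. The gain cannot be obtained from (2) with any symmetric penalty, so we introduce a different decoder, *group Huber pursuit*.

### B. Contribution and Paper Organization

For deterministic signals with evenly spread rows and a constant fraction of errors, the results are as follows.

| Method | Measurements per channel | Result |
|---|---|---|
| Group Huber pursuit | $\tilde O(k+k^2/\sqrt L)$ suffice | Theorem 1 |
| Low-degree tests | $\Omega(k^2/\sqrt L)$ are necessary | Theorem 2 |
| Program (2), any symmetric convex $\Phi$ | $\Omega(k^2)$ are necessary | Theorem 3 |

Section II states these theorems and the concentration tools. Section III analyzes two robust fits on one block of measurements. Section IV constructs the decoder and proves Theorem 1. Section V proves the lower bounds, and Section VI concludes. Supporting proofs are in the appendices.

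### C. Notations

We write $\mathbf y_i$, $\mathbf y^j$ and $y_{ji}$ for the columns, rows and entries of $\mathbf Y$, and $T$ for its row support. A prime denotes transposition. The operator $\mathcal P_J$ keeps the coordinates or rows in $J$ and zeroes the rest. The subspace of vectors supported on $J$ is $\mathbb R^J$. A variable $X$ is $v$-*subgaussian* if $\mathbb Ee^{\theta X}\le e^{\theta^2v^2/2}$ for all $\theta$.

Set $\ell=\log(3nmL)$. The notation $\tilde O$ hides powers of $\ell$. Unless stated otherwise, $C$ and $c$ are positive constants depending only on the parameters $\kappa,\rho$ below.

In the *Walsh–Hadamard ensemble*, $n=2^d$ and a row has entries $a_\xi=(-1)^{\xi\cdot x}$, $\xi\in\mathbb F_2^d$, where $x$ is uniform on $\mathbb F_2^d$.

## II. Main Results of Exact Recovery

### A. Assumptions and Main Results

We use the sensing model of [1], without its normalization by $\sqrt m$.

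**Assumption 1.** All rows of all sensing matrices are independent, and those of $\mathbf A_{(i)}$ have law $\mathcal F_i$.

**Assumption 2.** There are $\mu,\kappa\ge1$ such that $\mathbf a\sim\mathcal F_i$ satisfies $\|\mathbf a\|_\infty^2\le\mu$ and $\kappa^{-1}\mathbf I\preceq\mathbb E\,\mathbf a\mathbf a'\preceq\kappa\mathbf I$ for every $i$.

**Assumption 3.** The matrix $\mathbf Y$ is fixed and has at most $k\le n$ nonzero rows. For some $\nu\in[1,L]$,

$$y_{ji}^2\le\frac{\nu}{L}\|\mathbf y^j\|_2^2\quad\text{for all }i,j. \tag{3}$$

Every matrix satisfies (3) with $\nu=L$. If the channels see the same magnitudes with arbitrary signs, then $\nu=1$. No relation between the sizes of different rows is assumed.

**Assumption 4.** The magnitudes of the entries of $\mathbf S$ are fixed, and each column has at most $\rho m$ nonzero entries, where $0<\rho<1$. Their signs are independent, uniform, and independent of the sensing matrices.

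The decoder is given $k,\mu,\kappa,\nu,\rho$, but not the laws $\mathcal F_i$.

**Theorem 1.** *Under Assumptions 1–4, suppose that*

$$m\ge C\mu\left(k\ell^5+\min\Big\{1,\frac{\nu}{\sqrt L}\Big\}k^2\ell^8\right). \tag{4}$$

*Then the randomized decoder of Section IV returns $(\mathbf Y,\mathbf S)$ exactly with probability at least $1-n^{-1}$. It uses polynomially many arithmetic operations, linear programs and convex quadratic programs of polynomial size.*

The random signs of the errors can also be removed.

**Corollary 1.** *Under Assumptions 1–3, suppose also that the centered covariance of each $\mathcal F_i$ is at least $\kappa^{-1}\mathbf I$. Then Theorem 1 holds, after a preprocessing step and with probability at least $1-2n^{-1}$, for every fixed $\mathbf S$ with at most $\rho m$ nonzero entries per column.*

An exact decoder must in particular decide whether $\mathbf Y=\mathbf 0$. A *degree-$D$ test* is a polynomial of degree at most $D$ in the entries of the sensing matrices, whose coefficients are arbitrary functions of $\mathbf M$.

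**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\varepsilon\in(0,1)$, let $D\ge1$ be an integer, and put $m_*=c\varepsilon\rho^2k^2\min\{1,\nu/\sqrt L\}$. Assume one of the following.*

*(a) $k\ge4/\rho$ and $n\ge8k^22^D$ are powers of two, and $m\le m_*$.*

*(b) $k\ge256D^2/\rho$ is even, $n\ge k^2$, and $m\le m_*/D^2$.*

*Then there are laws $\mathbb P_0,\mathbb P_1$ on instances of (1), with $\mathbf Y=\mathbf 0$ under $\mathbb P_0$ and $\mathbf Y\ne\mathbf 0$ under $\mathbb P_1$, such that every degree-$D$ test $f\in L^2(\mathbb P_0)$ satisfies*

$$|\mathbb E_1f-\mathbb E_0f|\le\varepsilon\sqrt{\operatorname{Var}_0f}.$$

*Outside an event of probability at most $Le^{-\rho m/6}$, each law is a mixture of models satisfying Assumptions 1–4 with $\mu=\kappa=1$. In case (a), every $\mathcal F_i$ is the Walsh–Hadamard ensemble.*

Call $\Phi:\mathbb R^{n\times L}\to\mathbb R$ *symmetric* if it is invariant under row permutations and entrywise sign changes. This includes all $\ell_{p,1}$ norms and the sparse group lasso penalty.

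**Theorem 3.** *Use the Walsh–Hadamard ensemble, and let every column of $\mathbf Y$ be the indicator of a subspace $T\subseteq\mathbb F_2^d$ of size $k$, so that $\nu=1$. Let every column of $\mathbf S$ have at least $\rho m/2$ nonzero entries. For every $L$, with probability at least*

$$1-5\sqrt{\frac{m}{\rho k^2}}-\frac{m^4}{n},$$

*there is no symmetric convex $\Phi$ and no $\lambda>0$ for which $(\mathbf Y,\mathbf S)$ solves (2).*

### B. Interpretations of the Theorems and Relations to Previous Works

**The rate.** A unit $k$-sparse vector can produce measurements of size $\sqrt k$, so we clip only above that level. The clipped errors then leave variance of order $k/m$ in each empirical correlation. Averaging products of independent correlations over $L$ channels leaves a fluctuation of order $k/(m\sqrt L)$. This must be smaller than $1/k$, the energy of a typical coordinate.

**Optimality.** The linear term in (4) is necessary up to logarithms. There are $2^{kL}$ sign patterns on a fixed support, and each measurement with $\pm1$ rows takes at most $k+1$ values.

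Theorem 2 matches the second term for all $L$ and $\nu$. Part (a) concerns a known ensemble and logarithmic degree. Part (b) reaches degree $k^\gamma$, for any $\gamma<1/2$, at the cost of a factor $k^{2\gamma}$, and uses laws $\mathcal F_i$ that depend on the signal. Both are unconditional statements about low-degree tests [17]. For general polynomial-time algorithms they are evidence of hardness, not a proof.

The second term is not an information barrier. If $\rho<1/2$ and $m\ge C\mu k\ell^3$, Lemma 1 below shows that the clean rows of a channel carry more than half of $\|\mathbf A_{(i)}\mathbf x\|_2^2$ for every nonzero $2k$-sparse $\mathbf x$. Two distinct $k$-sparse vectors cannot both fit the data on sets with this property, because the measurements of their difference vanish on the overlap. Hence exhaustive search succeeds.

**Earlier guarantees.** Compared with [1], Theorem 1 allows $\rho mL$ errors instead of $O(m)$. It drops the random signs of $\mathbf Y$, the condition $kL\le n$, and the incoherence condition involving the inverse covariance. In exchange it has larger logarithmic factors and is nearly linear only when $L\gtrsim\nu^2k^2$. If the signs of the signal can be randomized before isotropic sensing, [3] already gives a nearly linear rate. Our results concern signals and sensing laws that are given.

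The multichannel gains in [8], [9] concern random coefficients without gross errors. Averaging squared correlations across channels goes back to [10]. Ramesh, Murthy and Tyagi [11] proved a sharp $\sqrt L$ gain for it in support recovery with subgaussian signals and matrices, again without gross errors. Related computational barriers for a single regression with Gaussian covariates appear in [18], [19].

**Borrowed ideas.** The greedy outline follows simultaneous matching pursuit [12], and Ollila [13] used Huber's loss for multichannel recovery. Cross products of independent estimates are used in [14]. Our schedule adapts universal restarts [15], and symmetrization by pairing is used in [16]. The main new steps are Lemma 5, which controls a misspecified Huber fit without any spread assumption, and the allocation in Section IV, which makes (4) independent of the magnitudes in $\mathbf Y$ and $\mathbf S$.

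### C. Measure Concentration Inequalities

The first lemma is [20, Theorem 1.1], applied to sparse unit vectors.

**Lemma 1.** *Let $\mathbf x_1,\dots,\mathbf x_b\in\mathbb R^n$ be i.i.d., with $\|\mathbf x_r\|_\infty^2\le\mu$ and $\mathbb E\mathbf x_r\mathbf x_r'\preceq\kappa\mathbf I$. For $\varepsilon>0$ there are $C,c$ depending on $\kappa,\varepsilon$ such that, if $b\ge C\mu s\log(en)\log^2(2\mu s)$, then with probability at least $1-2e^{-cb/(\mu s)}$,*

$$\Big|\frac1b\sum_r\langle\mathbf x_r,\mathbf d\rangle^2-\mathbb E\langle\mathbf x_1,\mathbf d\rangle^2\Big|\le\varepsilon\|\mathbf d\|_2^2\quad\text{for all $s$-sparse }\mathbf d.$$

**Lemma 2.** *(i) If $\boldsymbol\zeta$ is uniform on $[-1,1]^b$ and $F$ is $v$-Lipschitz in the Euclidean norm, then $F(\boldsymbol\zeta)-\mathbb EF$ is $v$-subgaussian.*

*(ii) If $X$ is the sum of a uniform sample without replacement from numbers in $[0,1]$, then $\mathbb EX/2\le X\le2\mathbb EX$ with probability at least $1-2e^{-\mathbb EX/8}$.*

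Part (i) is Gaussian concentration [21], since the uniform law on $[-1,1]$ is a 1-Lipschitz image of the standard Gaussian. Part (ii) is the Chernoff bound, valid without replacement by [22].

**Lemma 3.** *Let $g_{ip}$, $i\le I$, $p\le q$, be independent with means $\bar g_{ip}$, and let each $g_{ip}-\bar g_{ip}$ be $v$-subgaussian. Put*

$$X=\frac1{q^2}\sum_i\sum_{p\ne p'}g_{ip}g_{ip'},\qquad \alpha=\sum_i\Big(\frac1q\sum_p\bar g_{ip}\Big)^2,\qquad \beta=\frac1{q^2}\sum_{i,p}\bar g_{ip}^2.$$

*For $x\ge1$, with probability at least $1-4e^{-x}$,*

$$\alpha-2\beta-Cxv^2\sqrt I\le X\le\alpha+Cxv^2\sqrt I,$$

*where $C$ is absolute.*

Lemma 3 is proved in Appendix A.

## III. Exact and Inexact Fits on One Block

A *block* consists of $b$ measurements from one channel, written $\mathbf z=\mathbf B\mathbf y+\mathbf s$. Let $\mathbf a_r'$ be the rows of $\mathbf B$, and let $\Gamma=\{r:s_r=0\}$ index the clean rows. The decoder gives each row an independent weight $\omega_r$, uniform on $[0,1]$.

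Let $K\ge k$ and $\Lambda=8\kappa/(1-\rho)$. The block is *regular* if every $2K$-sparse $\mathbf d$ satisfies

$$\frac b\Lambda\|\mathbf d\|_2^2\le\sum_{r\in\Gamma}\omega_r\langle\mathbf a_r,\mathbf d\rangle^2\le\|\mathbf B\mathbf d\|_2^2\le\Lambda b\|\mathbf d\|_2^2. \tag{5}$$

Throughout this section, fix the matrix, the clean weights and the error magnitudes of a regular block. The remaining randomness is

$$\boldsymbol\zeta=(\omega_r\operatorname{sgn}s_r)_{r\notin\Gamma},$$

which is uniform on a cube. The weights are introduced for this reason: they make Lemma 2(i) available. Fix also a set $J$ with $|J|\le K$, and put

$$\mathbf u=\mathcal P_{J^c}\mathbf y,\qquad \epsilon_b=2b\exp\Big(-\frac{b}{8\Lambda^3\mu K}\Big).$$

### A. The $\ell_1$ Fit

An $\ell_1$ *fit* is a minimizer $\hat{\mathbf x}$ of $\|\mathbf z-\mathbf B\mathbf x\|_1$ over $\mathbb R^J$. It is exact when $J$ contains the support. Otherwise, one of its residuals gives the size of the missing part up to a polynomial factor.

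**Lemma 4.** *With probability at least $1-\epsilon_b$, every $\ell_1$ fit satisfies*

$$\frac{\|\mathbf u\|_2}{\sqrt\Lambda}\le\frac{\|\mathbf y-\hat{\mathbf x}\|_2}{\sqrt\Lambda}\le\max_{r\in\Gamma}|z_r-\langle\mathbf a_r,\hat{\mathbf x}\rangle|\le4b\sqrt\Lambda\,\|\mathbf u\|_2.$$

*In particular, $\hat{\mathbf x}=\mathbf y$ if $\mathbf u=\mathbf 0$.*

The proof, by a dual certificate, is in Appendix B.

### B. The Huber Fit

For $\tau>0$, let $\psi_\tau(x)=\max\{-\tau,\min\{x,\tau\}\}$ and $\phi_\tau(x)=\int_0^x\psi_\tau$. Define the Huber fit and its *correlation vector* by

$$\hat{\mathbf x}\in\arg\min_{\mathbf x\in\mathbb R^J}\sum_r\omega_r\phi_\tau(z_r-\langle\mathbf a_r,\mathbf x\rangle),\qquad \mathbf g=\frac1b\sum_r\omega_r\psi_\tau(z_r-\langle\mathbf a_r,\hat{\mathbf x}\rangle)\,\mathbf a_r. \tag{6}$$

At our sample sizes, the error of this fit may be much larger than $\|\mathbf u\|_2$. The next lemma shows that the mean of $\mathbf g$ nevertheless behaves like $\mathbf u$.

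**Lemma 5.** *Suppose $\tau\ge3\Lambda\sqrt{\mu K}\|\mathbf u\|_2$. There is a function $\boldsymbol\gamma(\boldsymbol\zeta)\in\mathbb R^n$, with mean $\bar{\boldsymbol\gamma}$, such that:*

*(i) $\mathbf g=\boldsymbol\gamma$ with probability at least $1-\epsilon_b$;*

*(ii) each $\gamma_j-\bar\gamma_j$ is $2\Lambda^{3/2}\tau b^{-1/2}$-subgaussian;*

*(iii) $\langle\bar{\boldsymbol\gamma},\mathbf u\rangle\ge\|\mathbf u\|_2^2/\Lambda$, and $\|\mathcal P_V\bar{\boldsymbol\gamma}\|_2\le\Lambda\|\mathbf u\|_2$ whenever $|V|\le2K$.*

The proof is in Appendix C.

## IV. Construction of the Support

We first treat $\nu\le\sqrt L$. The decoder enlarges a set $J$ over $N$ rounds, using fresh measurements in every round. Most rounds look for only a few rows and use only a few measurements.

### A. Group Huber Pursuit

Let $h_t$ be the largest power of two dividing $t$. Set

$$\delta=(6\Lambda)^{-4},\quad q=\lceil\Lambda^2/\delta\rceil,\quad N=\lceil4k\delta^{-1}\log(k/\delta)\rceil+1,\quad K=3q\sum_{t=1}^Nh_t.$$

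Since $\sum_{t\le N}h_t\le N(1+\log_2N)$, we have $k\le K\le Ck\ell^2$. For a large constant $C_1$, put

$$b_0=\lceil C_1\mu K\ell^3\rceil,\quad P=\lceil C_1\nu\ell\rceil,\quad b_t=b_0\Big\lceil\frac{Ph_t}{\sqrt L}\Big\rceil,\quad L_t=\min\{L,\lceil Ph_t\sqrt L\rceil\}.$$

Permute the measurements of each channel at random, and cut blocks from them in that order. Arrange the channels on a circle in random order. Round $t$ uses the set $I_t$ of the next $L_t$ channels. Each of them supplies $q+1$ fresh blocks of size $b_t$, numbered $0,\dots,q$. Ties between minimizers are broken by a fixed rule.

Start with $J=\emptyset$. For $t=1,\dots,N$, perform three steps.

1. **List the scales.** Compute an $\ell_1$ fit over $\mathbb R^J$ on block $0$ of every channel in $I_t$. List all integer powers of two that lie within a factor $8\Lambda mL$ of some nonzero absolute residual.

2. **Score the rows.** For each listed $\sigma$, put $\tau=3\Lambda\sigma\sqrt{\mu\nu K/L}$. Compute the vector $\mathbf g^{(i,p)}$ of (6) for $i\in I_t$ and $p=1,\dots,q$. Set
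$$Z_j(\sigma)=\frac{L}{L_tq^2}\sum_{i\in I_t}\sum_{p\ne p'}g_j^{(i,p)}g_j^{(i,p')},\qquad R(\sigma)=\Big\{j\notin J:Z_j(\sigma)>\frac{2\delta\sigma^2}{h_t}\Big\}.$$

3. **Enlarge the set.** Add the sets $R(\sigma)$ to $J$ in decreasing order of $\sigma$. Stop before the number of indices added in this round would exceed $3qh_t$.

After round $N$, compute an $\ell_1$ fit over $\mathbb R^J$ on one fresh block of size $b_0$ in every channel. Output these fits as the columns of $\hat{\mathbf Y}$, and obtain $\hat{\mathbf S}$ from (1).

Step 3 ensures that $|J|\le K$ throughout. Each list has at most $CmL\ell$ elements, so the amount of computation is polynomial.

### B. The Measurement Budget

If $Ph_t\ge\sqrt L$, then $L_t=L$ and $b_t\le2b_0Ph_t/\sqrt L$. Otherwise $b_t=b_0$ and $(Ph_t)^2\le L_t\le2Ph_t\sqrt L$. In both cases,

$$b_t\sqrt{L_t}\ge b_0Ph_t,\qquad L_t\ge\min\{L,P\}. \tag{7}$$

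By the cyclic allocation, a channel takes part in at most $1+\sum L_t/L$ rounds of the second kind, where the sum is over those rounds. Its total number of used measurements is therefore at most

$$b_0+(q+1)b_0\Big(1+\frac{2P}{\sqrt L}\sum_th_t\Big)\le C'\mu k\ell^5\Big(1+\frac{\nu k\ell^3}{\sqrt L}\Big),$$

with $C'$ depending on $\kappa,\rho,C_1$. Thus (4), with a large enough constant, provides enough measurements.

Call an event *negligible* if its probability is at most $Ce^{C\ell-cC_1\ell}$, with $C,c$ independent of $C_1$. The numbers of rounds, blocks, listed scales and coordinates are all at most $Ce^{C\ell}$. Union bounds over them therefore preserve negligibility. Outside a negligible event, the following two properties hold.

*Every block is regular.* By Lemma 2(ii), a block of size $b$ has at least $(1-\rho)b/2$ clean rows. Apply Lemma 1 with $s=2K$ and $\varepsilon=1/(4\kappa)$, once to all rows and once to the vectors $\sqrt{\omega_r}\mathbf a_r$, $r\in\Gamma$. Its size condition holds because $\log(4\mu K)\le C\ell$. The weighted vectors have second moment at least $\mathbf I/(2\kappa)$, which gives (5).

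*Every $I_t$ is representative*, meaning that

$$\frac12\|\mathbf y^j\|_2^2\le\frac L{L_t}\sum_{i\in I_t}y_{ji}^2\le2\|\mathbf y^j\|_2^2\quad\text{for all }j. \tag{8}$$

This is trivial if $L_t=L$. Otherwise, for $j\in T$, apply Lemma 2(ii) to the numbers $Ly_{ji}^2/(\nu\|\mathbf y^j\|_2^2)\in[0,1]$. The expected sum is $L_t/\nu\ge C_1\ell$.

From now on, condition on the permutations, the sensing matrices and the clean weights, and assume both properties. The vectors $\boldsymbol\zeta$ of distinct blocks remain independent and uniform.

### C. Progress in One Round

Let $\mathcal E=\|\mathcal P_{J^c}\mathbf Y\|_F^2$ be the missing energy at the start of a round.

**Lemma 6.** *Condition on the rounds before $t$. Suppose that $\mathcal E>0$ and that some $H\subseteq T\setminus J$ satisfies*

$$|H|\le h_t,\qquad \|\mathcal P_{(J\cup H)^c}\mathbf Y\|_F^2\le\delta\mathcal E. \tag{9}$$

*If $C_1$ is large enough, then outside a negligible event the missing energy after round $t$ is at most $(1-\delta)\mathcal E$.*

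*Proof.* Write $h=h_t$ and $\mathbf u_i=\mathcal P_{J^c}\mathbf y_i$. Let $\sigma_*$ be the power of two with $\mathcal E\le\sigma_*^2<4\mathcal E$.

**① The scale $\sigma_*$ is listed.** By (8), some $i\in I_t$ has $\mathcal E/(2L)\le\|\mathbf u_i\|_2^2\le\mathcal E$. By Lemma 4, its block $0$ has an absolute residual between $\sqrt{\mathcal E/(2\Lambda L)}$ and $4m\sqrt{\Lambda\mathcal E}$. Hence $\sigma_*$ is listed. Now condition on all blocks numbered $0$, which fixes the list.

**② The scores are accurate at all listed $\sigma\ge\sigma_*$.** By (3), $\|\mathbf u_i\|_2^2\le\nu\sigma^2/L$, so Lemma 5 applies to every block. Define

$$\alpha_j=\frac L{L_t}\sum_{i\in I_t}\Big(\frac1q\sum_p\bar\gamma_j^{(i,p)}\Big)^2,\qquad \beta_j=\frac L{L_tq^2}\sum_{i\in I_t}\sum_p\big(\bar\gamma_j^{(i,p)}\big)^2.$$

Lemma 5(iii) and (8) give, for $|V|\le2K$,

$$\sum_{j\in V}\alpha_j\le2\Lambda^2\mathcal E,\qquad \sum_{j\in V}\beta_j\le\frac{2\Lambda^2\mathcal E}{q}\le2\delta\mathcal E. \tag{10}$$

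They also give $\frac{L}{L_tq}\sum_{i,p}\langle\bar{\boldsymbol\gamma}^{(i,p)},\mathbf u_i\rangle\ge\mathcal E/(2\Lambda)$. Applying Cauchy–Schwarz in $i$, and (8) once more, we get

$$\sum_{j\in T\setminus J}\sqrt{\alpha_j}\,\|\mathbf y^j\|_2\ge\frac{\mathcal E}{3\Lambda}. \tag{11}$$

Apply Lemma 3 to the variables $\gamma_j^{(i,p)}$, with $v^2=4\Lambda^3\tau^2/b_t$ and $x=C_1\ell$. After multiplication by $L/L_t$, its error term is at most

$$\frac{CC_1\ell\mu\nu K\sigma^2}{b_t\sqrt{L_t}}\le\frac{\delta\sigma^2}{h},$$

by (7), once $C_1$ is large. Together with Lemma 5(i), this shows that outside a negligible event, for all $j$ and all these scales,

$$\alpha_j-2\beta_j-\frac{\delta\sigma^2}{h}\le Z_j(\sigma)\le\alpha_j+\frac{\delta\sigma^2}{h}. \tag{12}$$

**③ The set $R(\sigma_*)$ is added.** Every $j\in R(\sigma)$ has $\alpha_j>\delta\sigma^2/h$. By (10), any subset of $R(\sigma)$ with at most $2K$ elements has at most $2qh\mathcal E/\sigma^2$ elements. This number is less than $2K$, so it bounds $|R(\sigma)|$ itself. Summing over powers of two $\sigma\ge\sigma_*$ gives at most $8qh/3$ indices. Thus Step 3 adds $R(\sigma_*)$, whatever happens at smaller scales.

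**④ This set carries enough energy.** Take $\sigma=\sigma_*$ and $R=R(\sigma_*)$. For $j\in H\setminus R$, (12) gives $\alpha_j\le2\beta_j+12\delta\mathcal E/h$. Hence $\sum_{H\setminus R}\alpha_j\le16\delta\mathcal E$, and these indices contribute at most $4\sqrt\delta\,\mathcal E$ to (11).

By (9) and (10), the indices outside $H$ contribute at most $\sqrt{2\delta}\,\Lambda\mathcal E$. The two contributions total at most $6\Lambda\sqrt\delta\,\mathcal E=\mathcal E/(6\Lambda)$. The rest comes from $R$, so

$$\sqrt{2\Lambda^2\mathcal E}\,\|\mathcal P_R\mathbf Y\|_F\ge\frac{\mathcal E}{6\Lambda}.$$

Therefore $\|\mathcal P_R\mathbf Y\|_F^2\ge\mathcal E/(72\Lambda^4)\ge\delta\mathcal E$. ∎

### D. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Outside a negligible event, the conclusion of Lemma 6 holds in every round that meets its hypothesis. The missing energy never increases.

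Let $\theta=1-\delta$. Say that a round begins at *level* $r\in\mathbb Z$ if $\theta^{r+1}<\mathcal E\le\theta^r$, and define

$$H_r=\{j:\delta\theta^{r+1}/k<\|\mathbf y^j\|_2^2\le\theta^r\}.$$

At level $r$, no missing row has energy above $\theta^r$. The missing rows outside $H_r$ therefore have total energy at most $\delta\theta^{r+1}<\delta\mathcal E$. Thus $H_r$ is nonempty, and (9) holds with $H=H_r\setminus J$ whenever $h_t\ge|H_r|$.

Any $2|H_r|$ consecutive integers contain such a $t$, and that round leaves level $r$. So at most $2|H_r|$ rounds begin at this level. Each nonzero row belongs to at most $2+\delta^{-1}\log(k/\delta)\le2\delta^{-1}\log(k/\delta)$ of the sets $H_r$. The number of rounds that begin with $\mathcal E>0$ is consequently at most

$$2\sum_r|H_r|\le4k\delta^{-1}\log(k/\delta)<N.$$

Hence the final $J$ contains $T$. The last blocks are independent of $J$, so Lemma 4 gives $\hat{\mathbf Y}=\mathbf Y$ outside a negligible event. For $C_1$ large, the total failure probability is at most $e^{-2\ell}$.

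If $\nu>\sqrt L$, run the decoder on each channel separately, with $L=\nu=1$ and the original value of $\ell$. The proof used only $\ell\ge\log(3nmL)$, so it still applies. The total failure probability is at most $Le^{-2\ell}\le n^{-1}$. ∎

*Proof of Corollary 1.* In each channel, choose two random disjoint sets of $m'=\lfloor m/2\rfloor$ rows and match them at random. Replace each matched pair of equations by their difference, divided by $\sqrt2$ and multiplied by an independent uniform sign.

The new rows are i.i.d. and satisfy Assumption 2 with $2\mu$ in place of $\mu$. A difference of two i.i.d. rows is symmetric, so the new rows are independent of the added signs. By Lemma 2(ii), each of the two sets has at least $(1-\rho)m'/2$ clean rows. A second application gives at least $(1-\rho)^2m'/8$ clean pairs. These bounds fail with probability at most $6Le^{-cm}\le n^{-1}$ in total. Conditionally on the matchings, Theorem 1 applies with error fraction $1-(1-\rho)^2/8$. ∎

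## V. Lower Bounds

### A. Low-Degree Tests

*Proof of Theorem 2.* Let $\mathcal U$ be the Walsh–Hadamard ensemble in case (a), and the uniform law on $\{\pm1\}^n$ in case (b). Under $\mathbb P_0$, all channels are *inactive*. Under $\mathbb P_1$, a uniformly random set of $\lceil L/\nu\rceil$ channels is *active*. Put $p=\lceil L/\nu\rceil/L\le2/\nu$.

The active channels share a random support and have independent uniform signs $\epsilon_{ij}$. They are defined as follows.

*Case (a).* Choose linearly independent $\theta_0,\dots,\theta_{\log_2k}\in\mathbb F_2^d$ uniformly at random. Let $\mathcal F_i=\mathcal U$, and define $\mathbf y_i$ by

$$\langle\mathbf a,\mathbf y_i\rangle=\epsilon_{i0}a_{\theta_0}\prod_{j=1}^{\log_2k}\frac{1+\epsilon_{ij}a_{\theta_j}}2.$$

Since $a_\xi a_{\xi'}=a_{\xi+\xi'}$, the vector $\mathbf y_i$ has $k$ nonzero entries, each equal to $\pm1/k$. Put $\eta=1/k$.

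*Case (b).* Fix an even integer $w\in[k/(8\sqrt D),k/(4\sqrt D)]$, and put $\eta=k/w^2\le64D/k$. Choose a uniform $k$-set $T$, and let $y_{ji}=\epsilon_{ij}/w$ on $T$. To sample from $\mathcal F_i$, first draw $v\in\{0,\pm1\}$ with $\Pr(v=1)=\Pr(v=-1)=\eta/2$. Then draw $\mathbf a$ uniformly from $\{\pm1\}^n$ subject to $\langle\mathbf a,\mathbf y_i\rangle=v$.

The variables $\epsilon_{ij}a_j$, $j\in T$, are exchangeable, and their sum has second moment $\eta w^2=k$. Their pairwise products therefore have mean zero. The other coordinates are independent uniform signs, so $\mathcal F_i$ is isotropic.

In both cases, $v=\langle\mathbf a,\mathbf y_i\rangle$ is symmetric on $\{0,\pm1\}$, and $\Pr(v\ne0)=\eta\le\rho/4$. Give the active channels i.i.d. integer errors with law $\pi(z)\propto(\rho/8)^{|z|}$. Let $\pi_0$ be the law of the resulting measurement. Give the inactive channels zero signal, rows from $\mathcal U$, and i.i.d. errors with law $\pi_0$.

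Condition (3) holds. Both error laws are symmetric and are nonzero with probability at most $\rho/2$. By the Chernoff bound, some column has more than $\rho m$ errors with probability at most $Le^{-\rho m/6}$. This verifies the claims about the model.

Under both laws, $\mathbf M$ has i.i.d. entries with law $\pi_0$, independently of the active set, the support and the signs. Given all of these and $\mathbf M$, the rows are independent. An active row with measurement $z$ has density

$$\frac{\pi(z-v)}{\pi_0(z)}\le\frac{16}{\rho} \tag{13}$$

with respect to $\mathcal F_i$, because $\pi_0\ge\pi/2$.

The distinct products of coordinates of a row are orthonormal characters $\chi_\xi$ under $\mathcal U$. They are indexed by $\xi\in\mathbb F_2^d$ in case (a), and by $\xi\subseteq\{1,\dots,n\}$ in case (b). For an array $\boldsymbol\xi=(\xi_{ir})$, let $\chi_{\boldsymbol\xi}$ be the product of these characters over all channels $i$ and rows $r$. Put

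$$\Theta(\mathbf M)=\sum_{\boldsymbol\xi}\mathbb E_1[\chi_{\boldsymbol\xi}\mid\mathbf M]^2,$$

summed over the nonconstant characters that are products of at most $D$ matrix entries. Parseval's identity and Cauchy–Schwarz give

$$\big|\mathbb E_1[f\mid\mathbf M]-\mathbb E_0[f\mid\mathbf M]\big|\le\sqrt{\Theta(\mathbf M)\operatorname{Var}_0(f\mid\mathbf M)}.$$

Appendix D shows that $\Theta(\mathbf M)\le\varepsilon^2$ for every $\mathbf M$. Averaging over the common law of $\mathbf M$ and using Jensen's inequality completes the proof. ∎

### B. Symmetric Convex Penalties

*Proof of Theorem 3.* Call a channel *good* if no two or four of its sampling points $x_r$, with distinct indices, sum to zero. A channel is not good with probability at most $\big(\binom m2+\binom m4\big)/n\le m^4/(2n)$. By Markov's inequality, at least half of the channels are good with probability at least $1-m^4/n$.

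In a good channel, let $F=\sum_rw_r(-1)^{\xi\cdot x_r}$ with $\xi$ uniform. Then $\mathbb EF^2=\|\mathbf w\|_2^2$ and $\mathbb EF^4\le3\|\mathbf w\|_2^4$. Hölder's inequality gives

$$\|\mathbf A_{(i)}'\mathbf w\|_1\ge n\|\mathbf w\|_2/\sqrt3\quad\text{for all }\mathbf w. \tag{14}$$

Suppose $(\mathbf Y,\mathbf S)$ solves (2), and rescale $\Phi$ so that $\lambda=1$. There is then $\mathbf W\in\partial\|\mathbf S\|_1$ such that

$$\mathbf G=[\mathbf A_{(1)}'\mathbf w_1,\dots,\mathbf A_{(L)}'\mathbf w_L]\in\partial\Phi(\mathbf Y).$$

Move the nonzero rows of $\mathbf Y$ to the $k$ rows of $\mathbf G$ with largest $\ell_1$ norm, and match the signs of $\mathbf G$. This leaves $\Phi$ unchanged, so the subgradient inequality gives

$$\frac kn\|\mathbf G\|_1\le\langle\mathbf G,\mathbf Y\rangle\le\sum_i\|\mathbf A_{(i)}\mathbf y_i\|_1=:X.$$

Each $\|\mathbf w_i\|_2$ is at least $\sqrt{\rho m/2}$. If half of the channels are good, (14) forces $X\ge kL\sqrt{\rho m/24}$.

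Each entry of $\mathbf A_{(i)}\mathbf y_i$ equals $k$ with probability $1/k$ and is zero otherwise. Thus $\mathbb EX=mL$, and the last event has probability at most $\sqrt{24m/(\rho k^2)}$. Neither exceptional event depends on $\Phi$ or $\lambda$. ∎

## VI. Conclusion

Under a constant fraction of gross errors, a deterministic group sparse signal can be recovered efficiently from $\tilde O(k+k^2\min\{1,\nu/\sqrt L\})$ incoherent measurements per channel. Low-degree tests cannot improve this rate beyond logarithmic factors. Symmetric convex penalties stay at order $k^2$ even for perfectly even rows. We have not optimized the logarithms or the dependence on $\kappa$ and $\rho$. Whether the gain survives when the error values are chosen after seeing the sensing matrices remains open.

## Appendix A: Proof of Lemma 3

Put $\xi_{ip}=g_{ip}-\bar g_{ip}$. Then $X=\alpha-\beta+X_1+X_2$, where

$$X_1=\frac2{q^2}\sum_{i,p}\xi_{ip}\sum_{p'\ne p}\bar g_{ip'},\qquad X_2=\frac1{q^2}\sum_i\sum_{p\ne p'}\xi_{ip}\xi_{ip'}.$$

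By Cauchy–Schwarz, $X_1$ is $2v\sqrt\beta$-subgaussian. Hence $|X_1|\le\sqrt{8xv^2\beta}\le\beta+2xv^2$ with probability at least $1-2e^{-x}$.

The $I$ terms of $X_2$ are independent and centered. The $i$-th is bounded in absolute value by $q^{-1}\sum_p\xi_{ip}^2$, so its subexponential norm is at most $Cv^2$. Bernstein's inequality [23, Theorem 2.8.1] gives $|X_2|\le Cv^2(\sqrt{Ix}+x)$ with probability at least $1-2e^{-x}$. The two bounds prove the lemma. ∎

## Appendix B: Proof of Lemma 4

Subscripts on $\mathbf B$ select rows and columns. Define $\mathbf w$ by

$$\mathbf w_{\Gamma^c}=\operatorname{sgn}(\mathbf s_{\Gamma^c}),\qquad \mathbf w_\Gamma=-\mathbf B_{\Gamma J}(\mathbf B_{\Gamma J}'\mathbf B_{\Gamma J})^{-1}\mathbf B_{\Gamma^cJ}'\mathbf w_{\Gamma^c},$$

with $\mathbf w_\Gamma=\mathbf 0$ if $J$ is empty. Then $\mathcal P_J\mathbf B'\mathbf w=\mathbf 0$. By (5), each $w_r$ with $r\in\Gamma$ is a Rademacher sum whose coefficient vector has norm at most $\sqrt{\Lambda b}\,(\Lambda/b)\sqrt{\mu K}$. Hoeffding's inequality gives $\|\mathbf w_\Gamma\|_\infty\le1/2$ with probability at least $1-\epsilon_b$.

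On this event, let $\mathbf d=\mathbf y-\hat{\mathbf x}\in\mathbf u+\mathbb R^J$. Optimality and the subgradient inequality give

$$\|\mathbf s\|_1+\|\mathbf B\mathbf u\|_1\ge\|\mathbf B\mathbf d+\mathbf s\|_1\ge\|\mathbf s\|_1+\langle\mathbf w,\mathbf B\mathbf d\rangle+\tfrac12\|(\mathbf B\mathbf d)_\Gamma\|_1.$$

Since $\langle\mathbf w,\mathbf B\mathbf d\rangle=\langle\mathbf w,\mathbf B\mathbf u\rangle\ge-\|\mathbf B\mathbf u\|_1$, we obtain

$$\|(\mathbf B\mathbf d)_\Gamma\|_1\le4\|\mathbf B\mathbf u\|_1\le4b\sqrt\Lambda\|\mathbf u\|_2.$$

This is the upper bound. For the lower bounds, (5) gives $\|(\mathbf B\mathbf d)_\Gamma\|_\infty\ge\|\mathbf d\|_2/\sqrt\Lambda$, and $\|\mathbf d\|_2\ge\|\mathbf u\|_2$ because $\mathcal P_{J^c}\mathbf d=\mathbf u$. ∎

## Appendix C: Proof of Lemma 5

We analyze an auxiliary fit that never clips a clean row, and then show that it coincides with (6). Let

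$$F_{\boldsymbol\zeta}(\mathbf d)=\frac12\sum_{r\in\Gamma}\omega_r\langle\mathbf a_r,\mathbf d\rangle^2+\sum_{r\notin\Gamma}|\zeta_r|\,\phi_\tau\big(\langle\mathbf a_r,\mathbf d\rangle+|s_r|\operatorname{sgn}\zeta_r\big).$$

By (5), this function is strongly convex on $\mathbf u+\mathbb R^J$ and on $\mathbb R^J$. Denote its minimizers on these sets by $\mathbf d(\boldsymbol\zeta)$ and $\mathbf d_0(\boldsymbol\zeta)$.

The derivative of the $r$-th loss with respect to $x=\langle\mathbf a_r,\mathbf d\rangle$ is

$$f_r(x,\boldsymbol\zeta)=\begin{cases}\omega_rx,&r\in\Gamma,\\ |\zeta_r|\,\psi_\tau(x+|s_r|\operatorname{sgn}\zeta_r),&r\notin\Gamma.\end{cases}$$

It is nondecreasing and 1-Lipschitz in $x$. For $r\notin\Gamma$ it is also $\tau$-Lipschitz in $\zeta_r$, including across $\zeta_r=0$.

Let $\mathbf w$ and $\mathbf w_0$ be the vectors of these derivatives at $\mathbf d$ and $\mathbf d_0$. Optimality gives

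$$\mathcal P_J\mathbf B'\mathbf w=\mathcal P_J\mathbf B'\mathbf w_0=\mathbf 0. \tag{15}$$

Define $\boldsymbol\gamma=\mathbf B'\mathbf w/b$. Since $F_{-\boldsymbol\zeta}(-\mathbf d)=F_{\boldsymbol\zeta}(\mathbf d)$, both $\mathbf d_0$ and $\mathbf w_0$ are odd in $\boldsymbol\zeta$. They therefore have mean zero.

**① The mean.** Fix $\boldsymbol\zeta$ and put $\mathbf e=\mathbf d-\mathbf d_0$. Taking difference quotients, we have $\mathbf w-\mathbf w_0=\mathbf D\mathbf B\mathbf e$. Here $\mathbf D$ is diagonal with entries in $[0,1]$, and $D_{rr}=\omega_r$ on $\Gamma$.

Put $Q=\|\mathbf D^{1/2}\mathbf B\mathbf e\|_2^2$. Since $\mathbf e-\mathbf u\in\mathbb R^J$, (15) gives

$$Q=\langle\mathbf w-\mathbf w_0,\mathbf B\mathbf u\rangle\le\sqrt Q\,\|\mathbf B\mathbf u\|_2.$$

Combining this with (5),

$$\frac b\Lambda\|\mathbf u\|_2^2\le\frac b\Lambda\|\mathbf e\|_2^2\le Q\le\Lambda b\|\mathbf u\|_2^2,\qquad \|\mathbf w-\mathbf w_0\|_2^2\le Q. \tag{16}$$

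Now $\bar{\boldsymbol\gamma}=\mathbb E\,\mathbf B'(\mathbf w-\mathbf w_0)/b$. Hence $\langle\bar{\boldsymbol\gamma},\mathbf u\rangle=\mathbb EQ/b\ge\|\mathbf u\|_2^2/\Lambda$. If $|V|\le2K$, the operator $\mathcal P_V\mathbf B'$ has norm at most $\sqrt{\Lambda b}$, so $\|\mathcal P_V\bar{\boldsymbol\gamma}\|_2\le\Lambda\|\mathbf u\|_2$. This proves (iii).

**② The fluctuations.** Change $\boldsymbol\zeta$ by $\Delta\boldsymbol\zeta$, and let $\Delta\mathbf d\in\mathbb R^J$ and $\Delta\mathbf w$ be the resulting changes. Then

$$\Delta\mathbf w=\mathbf D\mathbf B\Delta\mathbf d+\mathbf v,\qquad \|\mathbf v\|_2\le\tau\|\Delta\boldsymbol\zeta\|_2,$$

for a new matrix $\mathbf D$ with the same properties. By (15), $\Delta\mathbf w$ is orthogonal to $\mathbf B\Delta\mathbf d$. Therefore

$$\frac b\Lambda\|\Delta\mathbf d\|_2^2\le\|\mathbf D^{1/2}\mathbf B\Delta\mathbf d\|_2^2=-\langle\mathbf v,\mathbf B\Delta\mathbf d\rangle\le\sqrt{\Lambda b}\,\|\mathbf v\|_2\|\Delta\mathbf d\|_2.$$

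It follows that $\|\Delta\mathbf d\|_2\le\Lambda^{3/2}b^{-1/2}\|\mathbf v\|_2$, and then that $\|\Delta\mathbf w\|_2\le2\Lambda\|\mathbf v\|_2$. Each column of $\mathbf B$ has norm at most $\sqrt{\Lambda b}$. Thus $\gamma_j$ is $2\Lambda^{3/2}\tau b^{-1/2}$-Lipschitz in $\boldsymbol\zeta$, and Lemma 2(i) proves (ii).

**③ No clean row is clipped.** The calculation in ② also applies to $\mathbf d_0$. Hence $\langle\mathbf a_r,\mathbf d_0\rangle$ is centered and $\Lambda^{3/2}\tau\sqrt{\mu K/b}$-Lipschitz. By Lemma 2(i), its absolute value is at most $\tau/2$ for all $r$, with probability at least $1-\epsilon_b$. By (16),

$$|\langle\mathbf a_r,\mathbf e\rangle|\le\sqrt{2\mu K}\,\Lambda\|\mathbf u\|_2<\tau/2.$$

On this event, $|\langle\mathbf a_r,\mathbf d\rangle|<\tau$ for every clean row. The objective of (6), written in terms of $\mathbf y-\mathbf x$, then agrees with $F_{\boldsymbol\zeta}$ near $\mathbf d$. So $\mathbf y-\mathbf d$ is its strict local minimizer and, by convexity, its unique global minimizer. Hence $\mathbf g=\boldsymbol\gamma$, which proves (i). ∎

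## Appendix D: Completing the Proof of Theorem 2

The *pattern* $\Pi$ of $\boldsymbol\xi$ is the set of pairs $(i,r)$ whose character is nontrivial. Let $c(\Pi)$ be the number of channels it meets. Call a nonempty pattern *admissible* if it meets no channel in exactly one row.

Suppose that $\Delta>0$ satisfies

$$m\Delta\le\frac\varepsilon4\min\{1,\nu/\sqrt L\}. \tag{17}$$

Using $e^x-1-x\le x^2$ on $[0,1]$, and $p\le2/\nu$, we get

$$\sum_{\Pi\text{ admissible}}p^{2c(\Pi)}\Delta^{|\Pi|}=\Big(1+p^2\big[(1+\Delta)^m-1-m\Delta\big]\Big)^L-1\le e^{Lp^2m^2\Delta^2}-1\le\frac{\varepsilon^2}2. \tag{18}$$

A nontrivial character of an inactive row has conditional mean zero. The channels met by $\Pi$ are all active with probability at most $p^{c(\Pi)}$. It remains to bound the conditional means for active rows.

**① Case (a).** Let $V$ be the span of the $\theta_j$, so that $|V|=2k$. The density (13) depends on $x$ only through the values $\theta_j\cdot x$. Its Fourier coefficients therefore vanish outside $V$. It is constant outside a set of measure $1/k$, so its nontrivial coefficients are at most $16/(\rho k)$ in absolute value. Put $\Delta=(16/(\rho k))^2$. Then (17) holds for a small absolute $c$.

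Averaging the density over the signs of its channel makes it constant in $x$. Hence only admissible patterns contribute to $\Theta$.

Suppose the entries of $\boldsymbol\xi$ span a space of dimension $j$. This space lies in $V$ with probability at most $(2k/n)^j$, so

$$\mathbb E_1[\chi_{\boldsymbol\xi}\mid\mathbf M]^2\le(2k/n)^{2j}p^{2c(\Pi)}\Delta^{|\Pi|}.$$

There are at most $n^j$ subspaces of dimension $j$. Since $|\Pi|\le D$, each gives at most $2^{jD}$ arrays with pattern $\Pi$. By (18),

$$\Theta\le\frac{\varepsilon^2}2\sum_{j\ge1}\Big(\frac{4k^22^D}{n}\Big)^j\le\frac{\varepsilon^2}2.$$

**② Case (b).** Put $\beta=w/k$. The hypotheses give

$$\beta\le\tfrac14,\qquad 2D/k\le\beta^2,\qquad 4\beta^2\le1/D,\qquad \eta=1/(k\beta^2).$$

Consider $k'\ge3k/4$ uniform signs conditioned to sum to zero. The product of $t\le D$ of them has mean zero if $t$ is odd. If $t$ is even, expanding $(1-x^2)^{k'/2}$ shows that the mean has absolute value

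$$\binom{k'/2}{t/2}\Big/\binom{k'}t=\prod_{j=1}^{t/2}\frac{2j-1}{k'-2j+1}\le\Big(\frac{2t}k\Big)^{t/2}\le\beta^t. \tag{19}$$

Fix $\xi\subseteq T$ with $|\xi|=t\in[1,D]$, and consider the mean of $\prod_{j\in\xi}\epsilon_{ij}a_j$.

- Given $v=0$, it vanishes for odd $t$. For even $t$, (19) bounds it by $(2t/k)\beta^{t-2}=2t\eta\beta^t\le\eta(2\beta)^t$.
- Given $v=\pm1$, generate the signs $\epsilon_{ij}a_j$ by setting a uniform $w$-subset of $T$ to $v$ and balancing the rest. Any $t_1$ specified coordinates lie in that subset with probability at most $\beta^{t_1}$. By (19), the mean is at most $\sum_{t_1}\binom t{t_1}\beta^{t_1}\beta^{t-t_1}=(2\beta)^t$ in absolute value.

By (13), $\Pr(v\ne0\mid z)\le16\eta/\rho$. The conditional mean of $\chi_\xi$ is therefore zero unless $\xi\subseteq T$, and in that case it equals

$$c_t(z)\prod_{j\in\xi}\epsilon_{ij},\qquad\text{where}\quad c_t(z)^2\le(17\eta/\rho)^2D^{-t}.$$

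The factor $c_t(z)$ does not depend on the signs. Averaging over them again leaves only admissible patterns.

Put $\Delta=2(17\eta/\rho)^2$. Since $\eta\le64D/k$, (17) holds for a small absolute $c$. For any set $V$ with $|V|\le D$,

$$\sum_{\emptyset\ne\xi\subseteq V}c_{|\xi|}(z)^2\le(17\eta/\rho)^2\big((1+1/D)^D-1\big)\le\Delta.$$

Group the arrays by $V=\bigcup_{i,r}\xi_{ir}$. There are at most $n^j/j!$ sets of size $j$, and each lies in $T$ with probability at most $(k/n)^j$. By (18) and $n\ge k^2$,

$$\Theta\le\frac{\varepsilon^2}2\sum_{j=1}^D\frac{(k^2/n)^j}{j!}\le\varepsilon^2.\qquad∎$$
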